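# Recovery from Non-Adversarial Attacks: The Price of Causality for Linear Systems with Symmetric Convex Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** An actuator attack is non-adversarial if a defender who knows the whole signal in advance can keep the system safe. This paper asks what the absence of adversarial signals guarantees to a defender without that knowledge. We consider stabilizable continuous-time linear systems of order $n$ that start at the origin, with compact, convex, origin-symmetric state and input constraints. We show that one linear dynamic state feedback handles every attack whose tails are all non-adversarial, once the attack is scaled down by $O(n\sqrt{\log 2m})$, where $m$ is the rank of the secure input matrix. For ellipsoidal constraints, the factor is $O(n)$. The feedback needs no detector and no knowledge of the attacked channels. Conversely, even nonlinear causal defenders can lose a factor arbitrarily close to $2n-1$, with one secure and one vulnerable input. The worst-case loss is therefore of order exactly $n$ when $m$ is bounded or the constraints are ellipsoidal.

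## I. Introduction

### A. Motivation

Garg, Sanfelice, and Cardenas [1] study safety when an attacker controls some of the actuators. They call an attack signal *adversarial* if it defeats every choice of the secure inputs, and they set all other signals aside. In this definition, the signal is fixed first and the defense is chosen afterwards. Their recovery guarantee reverses the order: it assumes that one feedback works against all signals. This suggests a question. *If no signal is adversarial, how large an attack can an implementable feedback withstand?*

The distinction between preprogrammed and feedback play is classical in differential games [2]. For energy gains from a zero initial state, foresight does not improve the worst case; this is the control form of commutant lifting [3], [4]. Safety concerns peaks, for which that argument is unavailable.

The closest work on safety is by Liu and Ozay [5], [6]. They study invariant sets under preview and prove convergence in the preview horizon, with constants that depend on the plant. The authors of [7] compute polytopic safety margins with and without knowledge of the current attack value. Comparisons with a clairvoyant controller under quadratic costs appear in [8], [9]. Peak-optimal linear synthesis goes back to [10]. To our knowledge, no earlier result bounds the ratio of clairvoyant to causal safety margins in terms of the dimension alone.

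### B. Contributions

For stabilizable linear systems with symmetric convex constraints, starting at the origin, we prove the following.

1. One linear feedback keeps the state and input within $O(n\sqrt{\log 2m})$ times the constraints, for every attack whose tails are all non-adversarial. For ellipsoidal constraints, the factor is $O(n)$ (Theorem 1). The implied constants are absolute.
2. Over this class, no causal defender can guarantee a factor below $2n-1$ (Theorem 2). This constant is exact for a subclass with one secure input, one vulnerable input, real unstable modes, and a sufficiently large safe set (Theorem 3).

The main tool is a bank of causal filters that separates the time scales of the plant at a total cost linear in $n$. It is related in spirit to Bourgain's analytic partition of unity [11]. Its additional feature is control of derivatives, and hence of impulse responses.

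### C. Organization and Notation

Section II formulates the problem. Section III constructs the filters, and Section IV constructs the recovery law. Section V gives the lower bound, and Section VI concludes.

*Notation:* $|\cdot|$ is the Euclidean norm and $\|\cdot\|_{\rm HS}$ is the Frobenius norm. We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$. The Hardy spaces $H^p$ are those of $\mathbb C_+=\{\operatorname{Re}s>0\}$. The average of $f$ over an interval $I$ is $\langle f\rangle_I$.

## II. Problem Formulation

### A. System Model

Consider
$$\dot x=Ax+Bu+d,\qquad x(0)=0, \tag{1}$$
where $x\in\mathbb R^n$, $u\in\mathbb R^{m_s}$ is the secure input, and $m=\operatorname{rank}B\ge1$. Safety means that $z=(x,u)\in\mathcal Z=K\times\mathcal U_s$ for almost all $t\geq 0$.

**Assumption 1.** The pair $(A,B)$ is stabilizable. The sets $K$ and $\mathcal U_s$ are compact, convex, symmetric about the origin, and have nonempty interior.

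The norm with unit ball $\mathcal Z$ is denoted by $\|\cdot\|_{\mathcal Z}$.

### B. Attacker Model

The attack is a bounded measurable signal $d$. Typically $d=B_vu_a$, where $u_a$ is the deviation of the vulnerable inputs from their nominal values. We specialize [1, Definition 1] to the operating point $x=0$.

**Definition 1.** A signal $d$ is *non-adversarial* if some measurable $u$ makes (1) safe. We denote by $\mathcal N$ the set of signals whose tails $d(t+\cdot)$, $t\ge0$, are all non-adversarial.

An *attack class* $\mathcal A$ is a set of signals closed under taking tails. Examples are all signals with values in a given bounded set, and the intermittent attacks of [1], with a maximum duration and a minimum rest time. Each class has two margins:

- $\alpha_{\rm nc}$ is the supremum of the $\alpha\geq 0$ for which every signal in $\alpha\mathcal A$ is non-adversarial.
- $\alpha_{\rm c}$ is the supremum of the $\alpha\geq 0$ for which one causal strategy is safe against all of $\alpha\mathcal A$.

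A causal strategy is any map $d\mapsto u$ such that, for each $t$, the restriction of $u$ to $[0,t]$ depends only on that of $d$. Clearly $\alpha_{\rm c}\le\alpha_{\rm nc}$.

**Problem 1.** Determine how large $\alpha_{\rm nc}/\alpha_{\rm c}$ can be for a system of order $n$.

### C. Mathematical Preliminaries

For $\zeta_k=\sigma_k+i\omega_k\in\mathbb C_+$, $k=1,\dots,n$, define
$$b(s)=\prod_k\frac{s-\zeta_k}{s+\bar\zeta_k},\qquad \beta(\omega)=|b'(i\omega)|=\sum_k\frac{2\sigma_k}{(\omega-\omega_k)^2+\sigma_k^2}.$$
We use the following known results.

**(F1)** *Weights* [12], [13]. The uncentered maximal operator $M$ is bounded on $L^{3/2}(\mathbb R)$. Call $w$ an $A_1$ weight if $\langle w\rangle_I\lesssim\operatorname{ess\,inf}_Iw$ for all intervals $I$. If $0<Mf<\infty$, then $(Mf)^{3/4}$ is an $A_1$ weight. For every $A_1$ weight, $\|\log w\|_{\rm BMO}\lesssim1$. For $I=[\omega_0-l,\omega_0+l]$,
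$$\int_{\mathbb R}\frac{l\,|f(\omega)-\langle f\rangle_I|}{l^2+(\omega-\omega_0)^2}\,d\omega\lesssim\|f\|_{\rm BMO}. \tag{2}$$

**(F2)** *Corona theorem* [14]. Suppose $f_j\in H^\infty$ and $0<c\le\sum_j|f_j|^2\le4$ on $\mathbb C_+$. Then there are $g_j\in H^\infty$ with $\sum_jf_jg_j=1$ and $\sum_j|g_j|^2\le C(c)$, whatever the number of functions.

**(F3)** *Bernstein inequality* [15]. If $\vartheta$ is a proper rational function with denominator $\prod_k(s+\bar\zeta_k)$, then $|\vartheta'(i\omega)|\le\beta(\omega)\|\vartheta\|_\infty$. Testing against unit vectors extends this to vector-valued $\vartheta$.

**(F4)** *Von Neumann's inequality* [16]. Suppose $\hat A$ is Hurwitz, $\hat A+\hat A^\top\preceq0$, $f_j\in H^\infty$, and $\sum_j|f_j|^2\le c$. Then $\sum_j|f_j(-\hat A)\xi|^2\le c|\xi|^2$ for all $\xi$.

We also need the trace argument of [17], [18].

**Lemma 1.** If the Hankel operator on $L^2(\mathbb R_+)$ with continuous matrix kernel $\kappa(t+r)$ has rank at most $n$ and norm at most $1$, then $\int_0^\infty\|\kappa\|_{\rm HS}\le2n$.

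*Proof.* The singular value decomposition gives $\kappa(t+r)=\sum_{j\le n}s_ja_j(t)c_j(r)^\top$, with $s_j\le1$ and continuous $a_j,c_j$ of unit $L^2$ norm. Set $r=t$ and integrate. ∎

## III. Separation of Time Scales

In this section, we assign a filter $O_\tau$ to each dyadic time scale $\tau$. The number $n_\tau$ below plays the role of the number of modes at that scale.

**Lemma 2.** There exist a finite set $\mathcal T\subset2^{\mathbb Z}$, numbers $n_\tau>0$ with $\sum_\tau n_\tau\lesssim n$, and functions $O_\tau\in H^\infty\cap H^2$ and $g_\tau\in H^\infty$, $\tau\in\mathcal T$, such that:

(i) $1-\sum_\tau g_\tau O_\tau^2\in bH^\infty$, $\ \sum_\tau|O_\tau|^2\le3$, and $\|g_\tau\|_\infty\lesssim1$;

(ii) the boundary function $\omega\mapsto O_\tau(i\omega)$ is in $W^{1,2}(\mathbb R)$, with
$$\int|O_\tau|^2\le\frac{n_\tau}{\tau},\qquad\int\big(|O_\tau'|^2+\beta^2|O_\tau|^2\big)\lesssim\tau n_\tau .$$

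*Proof.* **Step 1: Two weights.** Let $E=\{\omega_k\}$ and $\delta(\omega)=\operatorname{dist}(\omega,E)$. For each bounded component $J$ of $\mathbb R\setminus E$, let $a_J$ be its left endpoint. Define
$$\rho_0=\beta+\sum_J\frac{|J|}{(\omega-a_J)^2+|J|^2},\qquad\rho_1=\big(M\rho_0^{2/3}\big)^{3/2},\qquad\rho_2=\max\{\rho_1,1/\delta\}.$$
Then $\beta\le\rho_0\le\rho_1\le\rho_2$ and $\int\rho_0\le3\pi n$. By (F1), $\int\rho_1\lesssim n$, and $\sqrt{\rho_1}$ is an $A_1$ weight.

On a bounded component $J$, we have $\rho_0\ge1/(2|J|)$. Hence $\int_J\delta^{-1/2}=2\sqrt{2|J|}\le4\int_J\sqrt{\rho_1}$. An interval $I$ meets at most two components that it does not contain, and each contributes at most $2\sqrt{2|I|}$ to $\int_I\delta^{-1/2}$. Therefore
$$\langle\sqrt{\rho_2}\rangle_I\lesssim\langle\sqrt{\rho_1}\rangle_I+|I|^{-1/2}. \tag{3}$$
Let $\omega\in I\setminus E$. If $|I|\ge\delta(\omega)/2$, then $|I|^{-1/2}\lesssim\sqrt{\rho_2(\omega)}$. Otherwise, $\delta\ge\delta(\omega)/2$ on $I$. In both cases $\langle\sqrt{\rho_2}\rangle_I\lesssim\sqrt{\rho_2(\omega)}$ for almost all such $\omega$, so $\sqrt{\rho_2}$ is also an $A_1$ weight.

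Next, each term of $\rho_0$ has logarithmic derivative at most $2/\delta$ in modulus. Let $\Psi_t$ be the flow of $\dot\omega=\delta(\omega)$. Then $\rho_0\circ\Psi_t\le e^{2|t|}\rho_0$. Since $\delta$ is $1$-Lipschitz, $\Psi_t$ is increasing and $e^{|t|}$-bi-Lipschitz. A change of variables in the maximal function gives $\rho_1\circ\Psi_t\le e^{5|t|}\rho_1$. Thus $\log\rho_1$ and $\log\rho_2$ are locally Lipschitz off $E$, with
$$|(\log\rho_j)'|\le5/\delta,\qquad j=1,2. \tag{4}$$

**Step 2: The filters.** For $\tau\in2^{\mathbb Z}$, let
$$f_\tau=-\log^+(\tau/\rho_1)-\log^+(\rho_2/\tau).$$
Step 1 gives $\|f_\tau\|_{\rm BMO}\lesssim1$ and $|f_\tau'|\le10/\delta$. Let $O_\tau$ be the outer function with boundary modulus
$$e^{f_\tau}=\min\{1,\rho_1/\tau\}\,\min\{1,\tau/\rho_2\}.$$
This is at most $\min\{\rho_1/\tau,\tau/\rho_1\}$. Hence $\sum_\tau|O_\tau|^2\le3$ on the axis and, by subharmonicity, on $\mathbb C_+$. Set
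$$n_\tau=\tau\int\min\{1,\rho_1/\tau\}^2.$$
Summing two geometric series gives $\sum_\tau n_\tau\le4\int\rho_1\lesssim n$. Moreover,
$$\int|O_\tau|^2\le n_\tau/\tau,\qquad\int\rho_2^2|O_\tau|^2\le\tau n_\tau. \tag{5}$$

**Step 3: The derivative.** Fix $\omega_0\notin E$, and let $l=\delta(\omega_0)/4$ and $I=[\omega_0-l,\omega_0+l]$. On the concentric interval $3I$, we have $l\le\delta\le7l$, so $f_\tau$ has bounded oscillation there. Choose a cutoff $0\le\chi\le1$ supported in $3I$, equal to $1$ on $2I$, with $|\chi'|\lesssim1/l$. Split $f_\tau-f_\tau(\omega_0)$ into its products with $\chi$ and with $1-\chi$.

The first part has a derivative of $L^2$ norm $\lesssim l^{-1/2}$, and so does its conjugate function. On $I$, the conjugate function of the second part has derivative bounded by a constant times
$$\int_{\mathbb R\setminus2I}\frac{|f_\tau(\omega)-f_\tau(\omega_0)|}{(\omega-\omega_0)^2}\,d\omega\lesssim\frac1l,$$
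where we used (2). It follows that
$$\int_I|O_\tau'|^2\lesssim\frac{e^{2f_\tau(\omega_0)}}{l}\lesssim\int_I\frac{|O_\tau|^2}{\delta^2}.$$
Cover $\mathbb R\setminus E$ by such intervals with bounded overlap. The boundary function is continuous at $E$ because $|O_\tau|\le\tau\delta$. Since $\beta\le\rho_2$ and $1/\delta\le\rho_2$, (5) yields (ii).

**Step 4: The corona condition.** Suppose $s=\sigma+i\omega_0\in\mathbb C_+$ satisfies $|b(s)|\le1/2$, and let $I=[\omega_0-\sigma,\omega_0+\sigma]$. The Cauchy–Schwarz inequality for the positive kernel $(1-b(s)\overline{b(s')})/(s+\bar s')$, with $s'\to i\omega$, gives
$$\frac{|1-b(s)\overline{b(i\omega)}|^2}{|s-i\omega|^2}\le\frac{\beta(\omega)}{2\sigma}.$$
Hence $\beta\ge1/(4\sigma)$ on $I$. Choose a dyadic $\tau$ with $\tau\le\operatorname{ess\,inf}_I\rho_1<2\tau$. Then $\tau\ge1/(8\sigma)$, and (3) gives $\langle\sqrt{\rho_2}\rangle_I\lesssim\sqrt\tau$.

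Almost everywhere on $I$, we have $|f_\tau|=\log^+(\rho_2/\tau)\le2\sqrt{\rho_2/\tau}$, so $|\langle f_\tau\rangle_I|\lesssim1$. Since $\log|O_\tau(s)|$ is the Poisson integral of $f_\tau$, (2) shows that $|O_\tau(s)|\ge c$ for an absolute constant $c>0$.

The set $\{|b|\le1/2\}$ is compact in $\mathbb C_+$. Hence there is a finite set $\mathcal T$ with $\max_{\tau\in\mathcal T}|O_\tau|\ge c/2$ on it. Applying (F2) to $b$ and the functions $O_\tau^2$, $\tau\in\mathcal T$, proves (i). ∎

Next, we translate (ii) to the time domain.

**Lemma 3.** Suppose $\beta$ is even, and let $\vartheta$ be a vector-valued function as in (F3) with $\|\vartheta\|_\infty\le1$. For either choice of sign, the function $h$ with Fourier transform $O_\tau(\pm i\omega)\vartheta(i\omega)$ satisfies
$$\int|h|^2\lesssim\frac{n_\tau}{\tau},\qquad\int t^2|h|^2\lesssim\tau n_\tau,\qquad\int|h|\lesssim\sqrt{n_\tau}.$$

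*Proof.* The first two bounds follow from Plancherel's theorem, (F3), and Lemma 2(ii). The third follows from the Cauchy–Schwarz inequality $(\int|h|)^2\le\pi\int(\tau+t^2/\tau)|h|^2$. ∎

In particular, taking $\vartheta=1$ shows that $O_\tau$ has a causal impulse response $o_\tau\in L^1(\mathbb R_+)$.

## IV. Attack Recovery

Call a law *admissible* if it has the form
$$u=Fx+q*d,\qquad A+BF\text{ Hurwitz},\quad q\in W^{1,1}(\mathbb R_+). \tag{6}$$
We first design such a law for a fixed quadratic weight. We then pass to the given constraints and remove the need to measure $d$.

### A. Recovery Law for a Quadratic Weight

Fix $R\succ0$ such that $z^\top Rz\le\|z\|_{\mathcal Z}^2$. Let $F$ and $P\succ0$ be the optimal gain and the value matrix of the linear-quadratic problem with cost $\int z^\top Rz$. Let $R_{uu}$ be the input block of $R$, and set
$$S=P^{1/2},\qquad\xi=Sx,\qquad u=Fx+R_{uu}^{-1/2}v,\qquad y=R^{1/2}z.$$
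Then (1) becomes
$$\dot\xi=\hat A\xi+\hat Bv+Sd,\qquad y=\hat C\xi+\hat Dv,$$
with $\hat A$ Hurwitz. The Riccati equation and the formula for $F$ read
$$\hat A+\hat A^\top=-\hat C^\top\hat C,\qquad\hat B=-\hat C^\top\hat D,\qquad\hat D^\top\hat D=I. \tag{7}$$
Consequently, $\Theta(s)=\hat D+\hat C(sI-\hat A)^{-1}\hat B$ is an isometry at each point of the imaginary axis. We also write $\Theta$ for the associated convolution operator and $\Theta^*$ for its anticausal adjoint.

Apply Lemma 2 with $\zeta_k$ the eigenvalues of $-\hat A$. Then $\beta$ is even, $\Theta$ has denominator $\prod_k(s+\bar\zeta_k)$, and $b(-\hat A)=0$ by the Cayley–Hamilton theorem. Define
$$X_\tau=g_\tau(-\hat A)O_\tau(-\hat A)\hat B,\qquad\theta_\tau(r)=\hat Ce^{\hat Ar}X_\tau,$$
and let $h_\tau$ be the impulse response of $O_\tau\Theta$. By Lemma 2(i),
$$\sum_\tau\int_0^\infty o_\tau(a)e^{\hat Aa}X_\tau\,da=\sum_\tau O_\tau(-\hat A)X_\tau=\hat B. \tag{8}$$

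The operator $I-\Theta\Theta^*$ consists of the direct term $\kappa_0=I-\hat D\hat D^\top$ and an integrable kernel $\kappa$ on $\mathbb R$.

**Lemma 4.** There is an admissible law such that, for all $d\in\mathcal N$, all $t\geq 0$, and all real $\psi$,
$$|\psi^\top y(t)|\le|\psi^\top\kappa_0|+\int_{\mathbb R}|\psi^\top\kappa|+\sum_\tau\sup_{\|\eta\|_\infty\le1}\int_0^\infty\!\Big|\psi^\top h_\tau(a)\,\eta_\tau(a)\Big|\,da, \tag{9}$$
where $\eta$ ranges over real vector-valued functions on $\mathbb R_+^2$ and $\eta_\tau(a)=\int_0^\infty\theta_\tau(r)^\top\eta(a,r)\,dr$.

*Proof.* Extend all signals by zero to $t<0$, and define
$$p(t)=\int_0^\infty e^{\hat A^\top r}Sd(t+r)\,dr,\qquad t\in\mathbb R.$$
The input $-\hat B^\top p$ is the classical noncausal linear-quadratic optimum (cf. [8]). We correct it as follows:
$$v=-\hat B^\top p+\sum_\tau o_\tau*(X_\tau^\top p). \tag{10}$$
For $r>0$, the coefficient of $d(t+r)$ in $v(t)$ is
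$$\Big(-\hat B+\sum_\tau O_\tau(-\hat A)X_\tau\Big)^{\!\top}e^{\hat A^\top r}S,$$
which vanishes by (8). Thus $v$ is the causal convolution of $d$ with the kernel
$$r\mapsto\sum_\tau X_\tau^\top\int_r^\infty o_\tau(a)e^{\hat A^\top(a-r)}\,da\;S.$$
This kernel is in $W^{1,1}(\mathbb R_+)$. It may be complex. In that case we use its real part, which replaces $y$ by $\operatorname{Re}y$ and does not increase $|\psi^\top y|$.

By (7), every trajectory satisfies $\dot\xi=-\hat A^\top\xi-\hat C^\top y+Sd$. Hence every bounded trajectory satisfies
$$\xi(t)+p(t)=\int_0^\infty e^{\hat A^\top r}\hat C^\top y(t+r)\,dr. \tag{11}$$
We use (11) twice. First, let $(\xi^\circ,v^\circ,y^\circ)$ be a safe response to $d$, so that $|y^\circ|\le1$. Since $\hat D^\top y^\circ=v^\circ-\hat B^\top\xi^\circ$, (11) gives $\Theta^*y^\circ=v^\circ+\hat B^\top p$. The response $y$ to (10) satisfies $y-y^\circ=\Theta(v-v^\circ)$. Therefore
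$$y=(I-\Theta\Theta^*)y^\circ+\sum_\tau h_\tau*(X_\tau^\top p). \tag{12}$$

Second, for $t\ge0$, let $y_t$ be the output of a safe response to the tail $d(t+\cdot)$, starting from the origin. For $t<0$, let $y_t=y^\circ(t+\cdot)$. The initial state is zero in both cases, so (11) gives
$$X_\tau^\top p(t)=\int_0^\infty\theta_\tau(r)^\top y_t(r)\,dr,\qquad|y_t|\le1.$$
By a measurable selection, we may take $y_t(r)$ jointly measurable; for instance, choose the function of least $L^2(e^{-r}dr)$ norm among those bounded by $1$ that give the same $p(t)$ in (11). Substituting into (12), with $\eta(a,r)=y_{t-a}(r)$, proves (9). ∎

Thus, the causal law is compared with a clairvoyant defender that is restarted at every instant. We now estimate the terms in (9).

**Lemma 5.** The following bounds hold, for all unit vectors $e$ and $\psi$ and all constant matrices $Y$:

(a) $\|\kappa_0\|_{\rm HS}+\int\|\kappa\|_{\rm HS}\le5n$;

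(b) $\int\|h_\tau Y\|_{\rm HS}\lesssim\sqrt{n_\tau}\,\|Y\|_{\rm HS}$ and $\int|\psi^\top h_\tau|\lesssim\sqrt{n_\tau}$;

(c) $\int|\theta_\tau e|\lesssim\sqrt{n_\tau}$;

(d) $\sum_\tau\sqrt{n_\tau}\int\|\theta_\tau\|_{\rm HS}\lesssim n\sqrt{\log2m}$.

*Proof.* (a) The matrix $\kappa_0$ is an orthogonal projection of rank $n$. For $t>0$, the kernel $\kappa(t)$ is $\hat Ce^{\hat At}$ times a constant matrix, and $\kappa(-t)=\kappa(t)^\top$. Since $I-\Theta\Theta^*$ is a contraction on $L^2$, Lemma 1 applies on each half-line. The total is at most $\sqrt n+4n$.

(b) Apply Lemma 3 to $\vartheta=\Theta Y/\|Y\|_{\rm HS}$, regarded as a vector, and to $\vartheta=\Theta^\top\psi$.

(c) By (7), for all $\xi$ and $T\ge0$,
$$\int_T^\infty|\hat Ce^{\hat Ar}\xi|^2\,dr=|e^{\hat AT}\xi|^2. \tag{13}$$
Let $\theta_\tau^\circ(r)=\hat Ce^{\hat Ar}O_\tau(-\hat A)\hat B$. The matrix $g_\tau(-\hat A)$ commutes with $\hat A$ and has norm $\lesssim1$ by (F4). Hence (13) gives
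$$\int_T^\infty|\theta_\tau e|^2\lesssim\int_T^\infty|\theta_\tau^\circ e|^2\qquad\text{for all }T\ge0.$$
The function $\theta_\tau^\circ e$ is the restriction to $r>0$ of the function with Fourier transform $O_\tau(-i\omega)\Theta(i\omega)e$. Use the last inequality at $T=0$, and also integrate it against $2T\,dT$. Lemma 3 then yields
$$\int|\theta_\tau e|^2\lesssim n_\tau/\tau,\qquad\int r^2|\theta_\tau e|^2\lesssim\tau n_\tau. \tag{14}$$
The Cauchy–Schwarz inequality from Lemma 3 gives (c).

(d) Let $k_\tau=\int r\|\theta_\tau\|_{\rm HS}^2\,dr$. By (13), $k_\tau=\int_0^\infty\|e^{\hat AT}X_\tau\|_{\rm HS}^2\,dT$. Lemma 2(i), (F4), and (7) give
$$\sum_\tau k_\tau\lesssim\int_0^\infty\|e^{\hat AT}\hat B\|_{\rm HS}^2\,dT\le\int_0^\infty\|e^{\hat AT}\hat C^\top\|_{\rm HS}^2\,dT=n.$$
The last equality holds because the last integrand is $-\frac{d}{dT}\|e^{\hat AT}\|_{\rm HS}^2$.

Since $\theta_\tau$ vanishes on $\ker\hat B$, the bounds (14) hold for $\|\theta_\tau\|_{\rm HS}^2$ with an extra factor $m$. Split $\mathbb R_+$ at $\tau/m$ and $m\tau$. Apply the Cauchy–Schwarz inequality on the three pieces, with weights $1$, $r$, and $r^2$, respectively. This gives
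$$\int\|\theta_\tau\|_{\rm HS}\lesssim\sqrt{n_\tau}+\sqrt{k_\tau\log m}.$$
Multiply by $\sqrt{n_\tau}$ and sum, using $\sum_\tau n_\tau\lesssim n$ and $\sum_\tau k_\tau\lesssim n$. ∎

### B. Recovery Law for Convex Constraints

We are now ready to state the main result.

**Theorem 1.** Under Assumption 1, there is a finite-dimensional, internally stabilizing, linear dynamic state feedback, depending only on $(A,B,K,\mathcal U_s)$, such that the solution of (1) satisfies
$$(x(t),u(t))\in\Gamma\,(K\times\mathcal U_s)\qquad\text{for all }t\ge0\text{ and all }d\in\mathcal N,$$
where $\Gamma\lesssim n\sqrt{\log2m}$. If $K$ and $\mathcal U_s$ are ellipsoids, then $\Gamma\lesssim n$.

*Proof.* **Ellipsoidal constraints.** Choose $R$ with $z^\top Rz\le\|z\|_{\mathcal Z}^2\le2z^\top Rz$. Lemma 5(c) gives $|\eta_\tau(a)|\lesssim\sqrt{n_\tau}$ in (9). By Lemma 5(a) and (b), for every unit vector $\psi$,
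$$|\psi^\top y(t)|\lesssim n+\sum_\tau n_\tau\lesssim n.$$
Hence an admissible law achieves $\|z\|_{\mathcal Z}\lesssim n$.

**General constraints.** We use a separation argument of the kind behind Pietsch's domination theorem. Choose $\phi_1,\dots,\phi_L$ such that
$$\max_i|\phi_i^\top z|\le\|z\|_{\mathcal Z}\le2\max_i|\phi_i^\top z|.$$
For an admissible law, let $J_i=\sup_{d\in\mathcal N,\,t\geq 0}|\phi_i^\top z(t)|$.

Given a strictly positive probability vector $\pi$, set $R=\sum_i\pi_i\phi_i\phi_i^\top$ and $\psi_i=R^{-1/2}\phi_i$. Then $z^\top Rz\le\|z\|_{\mathcal Z}^2$ and $\phi_i^\top z=\psi_i^\top y$. Also $\sum_i\pi_i\psi_i\psi_i^\top=I$, so
$$\sum_i\pi_i|\psi_i^\top Y|\le\|Y\|_{\rm HS}\qquad\text{for every matrix }Y.$$
The $\tau$-th term of (9) is at most $\iint|\psi^\top h_\tau(a)\theta_\tau(r)^\top|\,da\,dr$. By Lemma 5(a), (b), and (d), the law of Lemma 4 therefore satisfies
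$$\sum_i\pi_iJ_i\le5n+\sum_\tau\iint\|h_\tau(a)\theta_\tau(r)^\top\|_{\rm HS}\,da\,dr\le\Gamma_0, \tag{15}$$
where $\Gamma_0\lesssim n\sqrt{\log2m}$ does not depend on $\pi$.

Under an admissible law, $x$ is the convolution of $d$ with a $W^{1,1}$ kernel. Hence every admissible law can be rewritten in the form (6) with one fixed stabilizing gain $F_0$. The response is then affine in $q$, so
$$\mathcal C=\{\ell\in\mathbb R^L:\text{ some admissible law has }J_i\le\ell_i\text{ for all }i\}$$
is convex.

Suppose $\mathcal C$ does not meet $\{\ell:\max_i\ell_i<2\Gamma_0+1\}$. By separation, some probability vector $\pi$ satisfies $\pi^\top\ell\ge2\Gamma_0+1$ on $\mathcal C$. Apply (15) to the average of $\pi$ and the uniform vector. This gives $\ell\in\mathcal C$ with $\pi^\top\ell\le2\Gamma_0$, a contradiction. Hence one admissible law achieves $\|z\|_{\mathcal Z}\le4\Gamma_0+2$.

**Realization.** Each $d\in\mathcal N$ equals $\dot x^\circ-Ax^\circ-Bu^\circ$ for some safe trajectory $(x^\circ,u^\circ)$. Integration by parts gives
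$$q*d=q(0)x^\circ+\dot q*x^\circ-q*(Ax^\circ+Bu^\circ).$$
Thus the response is continuous in $q\in W^{1,1}$, uniformly over $d\in\mathcal N$ and $t\ge0$. Linear combinations of the functions $e^{-jt}$, $j\ge1$, are dense in $W^{1,1}(\mathbb R_+)$. At the cost of adding $1$ to the bound, we may therefore take $q(t)=C_qe^{A_qt}B_q$ with $A_q$ Hurwitz.

The law (6) is then realized by
$$\dot\chi=A_q(\chi+B_qx)-B_q(Ax+Bu),\qquad u=Fx+C_q(\chi+B_qx),\qquad\chi(0)=0.$$
Indeed, $\nu=\chi+B_qx$ satisfies $\dot\nu=A_q\nu+B_qd$. This controller measures only $x$. In the coordinates $(x,\nu)$, the closed loop is block triangular with Hurwitz diagonal blocks. ∎

**Corollary 1.** Under Assumption 1, every attack class satisfies $\alpha_{\rm nc}\le\Gamma\alpha_{\rm c}$. The same feedback certifies this for all classes.

*Proof.* If $\alpha<\alpha_{\rm nc}$, then $\alpha\mathcal A\subset\mathcal N$, because $\mathcal A$ is closed under taking tails. By linearity, the feedback is safe against $(\alpha/\Gamma)\mathcal A$. ∎

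Thus, the defender needs to know neither which actuators are vulnerable nor when the attack is active.

## V. Case Study

We consider $n$ unstable modes that share one secure and one vulnerable input:
$$\dot x_i=\lambda_i\big(x_i-u-(-1)^iw\big),\qquad\lambda_1>\dots>\lambda_n>0. \tag{16}$$
Let $\mathcal U_s=[-1,1]$, and let $K$ be any set as in Assumption 1 that contains $[-2,2]^n$, for instance a ball. The attack class is generated by all measurable $w$ with $|w|\le1$.

**Theorem 2.** System (16) satisfies $\alpha_{\rm c}\le1/(2n-1)$. For every $\epsilon\in(0,1/2)$, the rates $\lambda_i$ can be chosen so that $\alpha_{\rm nc}\ge1-2\epsilon$.

*Proof.* Suppose a causal strategy is safe for all $|w|\le\alpha$. Let $\Omega\ni0$ be the bounded set of states reached under this strategy, and let $a_i=\sup_\Omega x_i\geq 0$. By causality, the attacker can reach any state of $\Omega$ and then switch to any admissible constant.

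With $w=\alpha$, we have $\dot x_1\ge\lambda_1(x_1-1+\alpha)$. Boundedness forces $a_1\le1-\alpha$.

Next, let $\gamma=\lambda_{i+1}/\lambda_i\in(0,1)$ and $\nu=x_{i+1}-\gamma x_i$. The secure input cancels from the derivative of $\nu$:
$$\dot\nu=\lambda_{i+1}\big(\nu-(1-\gamma)x_i+2(-1)^iw\big).$$
With $w=(-1)^i\alpha$, boundedness forces $\nu\le(1-\gamma)a_i-2\alpha$ on $\Omega$. Hence $a_{i+1}\le a_i-2\alpha$. It follows that $0\le a_n\le1-(2n-1)\alpha$.

For the second claim, let $\mu_i$ be the probability measure $\lambda_ie^{-\lambda_it}dt$ on $\mathbb R_+$. If the rates are sufficiently separated, then $\mathbb R_+$ splits into intervals $I_1,\dots,I_n$ with $\mu_i(I_i)\ge1-\epsilon$. Given $|w|\le\alpha=1-2\epsilon$, set $u=c_j-(-1)^jw$ on $I_j$. We choose the constants $c_j$ so that
$$\int\big(u+(-1)^iw\big)\,d\mu_i=0\qquad\text{for all }i.$$
These conditions have the form $\sum_j\mu_i(I_j)c_j=e_i$ with $|e_i|\le2\epsilon\alpha$. The matrix $(\mu_i(I_j))$ is within $2\epsilon$ of the identity in the induced $\infty$-norm. Hence there is a solution with $|c_j|\le2\epsilon$, and so $|u|\le1$. The solution of (16) from the origin is
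$$x_i(t)=\int\big(u+(-1)^iw\big)(t+r)\,d\mu_i(r)\in[-2,2].\qquad∎$$

Thus, each additional mode costs a causal defender twice the attack amplitude. The next result shows that (16) is extremal in its class.

**Theorem 3.** Suppose Assumption 1 holds, $\mathcal U_s=[-1,1]$, and all eigenvalues of $A$ are real and positive. Let $\mathcal A$ consist of all $d=b_vw$ with $|w|\le1$. If $K$ contains
$$V=\Big\{\int_0^\infty e^{-Ar}Bu(r)\,dr:\ |u|\le1\Big\},$$
then $\alpha_{\rm nc}\le(2n-1)\alpha_{\rm c}$.

*Proof.* Let $\alpha<\alpha_{\rm nc}$. A bounded response to $\alpha b_vw$ must satisfy $\int e^{-Ar}(Bu+\alpha b_vw)\,dr=0$. Since $w$ is arbitrary,
$$\alpha\int|\phi^\top e^{-Ar}b_v|\,dr\le\int|\phi^\top e^{-Ar}B|\,dr\qquad\text{for all }\phi.$$
Apply this with $A^\top\phi$ in place of $\phi$, and let $f(r)=\phi^\top e^{-Ar}B$. We obtain $\alpha|\phi^\top b_v|\le\int|\dot f|$.

The function $\dot f$ is an exponential polynomial of order at most $n$ with real exponents. It therefore vanishes identically or has at most $n-1$ zeros. Since $f(\infty)=0$, it follows that $\int|\dot f|\le(2n-1)\sup|f|$. By separation, there is a finite sum
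$$\frac{\alpha b_v}{2n-1}=\sum_jc_je^{-Ar_j}B,\qquad\sum_j|c_j|\le1,\quad r_j\ge0.$$

Against $d=\alpha b_vw/(2n-1)$, use $u(t)=-\sum_jc_jw(t-r_j)$, with $w=0$ at negative times. This law is causal and satisfies $|u|\le1$. Its impulse response from $w$ to $x$ has compact support, so $x$ is bounded. If $w$ is switched off at time $t$, the trajectory remains bounded, which forces $x(t)\in V\subset K$. ∎

**Remark 1.** The symmetry of $\mathcal U_s$ cannot be dropped from Corollary 1, even for $n=2$. Consider
$$\dot x_1=\lambda_1(x_1-u-w),\qquad\dot x_2=\lambda_2(x_2-u),$$
with $u\in[-1,\varrho]$, $0<\varrho<1$, $w\in[0,\alpha]$, and $K=[-2,2]^2$. The first argument of Theorem 2 gives $a_1\le\varrho$ and $a_2\le a_1-\alpha$, so $\alpha_{\rm c}\le\varrho$. The second argument, with $u=c_1-w$ on $I_1$ and $u=c_2$ on $I_2$, gives $\alpha_{\rm nc}\ge1/2$ for sufficiently separated rates. The ratio is unbounded as $\varrho\to0$.

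## VI. Conclusion

For stabilizable linear systems with symmetric convex constraints, the absence of adversarial signals at the origin guarantees causal recovery after a loss that depends only on the dimension. The worst-case loss is $\Theta(n)$ when the number of secure inputs is bounded or the constraints are ellipsoidal. A single linear feedback attains this order.

For general convex constraints and many secure inputs, our bounds differ by a factor of order $\sqrt{\log2m}$, and we do not know whether it is necessary. Theorem 1 is also an existence result: it gives no bound on the controller order or on the cost of computing the controller.
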